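# Reflection, Absorption and Collapse: The Boundary Conditions of Graph Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph Laplacian built from samples of a manifold with boundary is usually regarded as a Neumann Laplacian. In this paper we show that the Neumann condition is a borderline case, and we determine what happens on either side of it. To each normalized matrix obtained from Gaussian kernel matrices by sums, products and degree scalings we attach an integral operator on a half-line. If this operator is subcritical along the boundary, the limit is a Dirichlet problem. If it is critical, the limit is an oblique derivative problem, which we compute. If it is supercritical, the leading eigenvectors collapse onto the boundary. All three cases occur in standard constructions. Averaging the Laplacians of two generic views of the same data gives a Neumann condition for unnormalized Laplacians, an oblique condition for random walk Laplacians, and the Dirichlet condition for symmetric normalized Laplacians. We also show that the eigenvectors used by regularized spectral clustering on a symmetric $k$NN graph concentrate on the boundary.

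## 1 Introduction

Spectral clustering, diffusion maps and many semi-supervised methods replace an unknown manifold by a neighborhood graph. In the interior, a Taylor expansion identifies the limiting differential operator for a very wide class of weights (Hein et al., 2007; Ting et al., 2010). When the manifold has a boundary, this operator does not determine the eigenvectors or the regularized estimates. One also needs to know which boundary condition the graph imposes.

Zhou and Belkin (2011), building on Coifman and Lafon (2006), found that at a boundary point the rescaled graph Laplacian with bandwidth parameter $t$ blows up like $t^{-1/2}$ times the normal derivative. They argued from this that the Neumann condition is inherent in the construction, and that the thin boundary layer affects the whole manifold. They also recorded two anomalies. Eigenvectors of the symmetric normalized Laplacian bend near the boundary in a way that depends on the graph, and the degrees of a symmetric $k$NN graph have a bump there.

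Later work established Neumann limits for a single graph with the standard normalizations (Singer and Wu, 2017; García Trillos and Slepčev, 2018; Vaughn et al., 2024) and treated singular spaces (Belkin et al., 2012; Bungert and Slepčev, 2025). Other boundary conditions have been imposed by first locating the boundary (Calder et al., 2022; Vaughn et al., 2024). In practice, however, graph matrices are averaged over views or bandwidths (Argyriou et al., 2005; Sindhwani et al., 2005), multiplied (Lederman and Talmon, 2018), symmetrized (Peoples and Harlim, 2023) and regularized (Qin and Rohe, 2013). We know of no general result that identifies the boundary condition after such operations.

In this paper we prove such a result. The boundary layer is described by a positive operator on $[0,\infty)$ which, in a suitable sense, loses mass, conserves it or creates it. These cases lead to absorption, reflection and collapse. The Neumann condition requires an exact balance, and the two anomalies above are enough to upset it. For the average of the Laplacians of two generic views, the outcome is as follows.

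| Laplacians averaged | Limiting boundary condition |
|---|---|
| unnormalized | Neumann |
| random walk | oblique |
| symmetric normalized | Dirichlet |

The last line already applies to one view with two bandwidths, and any mixing weight much larger than $\sqrt t$ suffices. Spectral clustering with the average can then fail to separate two disconnected components that each Laplacian separates by itself.

Collapse occurs for the symmetrized transition matrix, for which Neumann convergence has been stated in the literature. It also occurs for the adjacency matrix and the regularized Laplacian of a symmetric $k$NN graph.

### 1.1 Problem Setting

Let $\Omega$ be a compact smooth $d$-dimensional manifold, not necessarily connected, with nonempty boundary $\partial\Omega$. Let $X_1,X_2,\dots$ be i.i.d. from a measure $\mu$ with a smooth positive density. A *view* is a smooth embedding $\iota_a$ of $\Omega$ in a Euclidean space. It induces a metric, with gradient $\nabla_a$ and Laplace–Beltrami operator $\Delta_a$, and a density $p_a$ of $\mu$. Rescaling a view amounts to changing the bandwidth. Put

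$$W_a(i,j)=\frac{e^{-\|\iota_aX_i-\iota_aX_j\|^2/2t}}{n(2\pi t)^{d/2}},\qquad D_a=\operatorname{diag}(W_a1),\qquad P_a=D_a^{-1}W_a,$$

$$L_a^u=D_a-W_a,\qquad L_a^r=I-P_a,\qquad L_a^s=D_a^{-1/2}L_a^uD_a^{-1/2}.$$

The interior limits of $-L_a^r/t$, $-L_a^u/t$ and $-L_a^s/t$ are, respectively (Hein et al., 2007),

$$\mathcal L_a=\tfrac12\Delta_a+\langle\nabla_a\log p_a,\nabla_a\,\cdot\,\rangle_a,\qquad p_a\mathcal L_a,\qquad \mathcal L_a^s=p_a^{1/2}\mathcal L_ap_a^{-1/2}.$$

Except in Theorem 7, we write $\varepsilon=\sqrt t$ and assume

$$t\to0,\qquad nt^{d/2+1}/\log n\to\infty. \tag{1}$$

Functions are identified with their vectors of sample values, and $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$. Asymptotic statements hold almost surely, and $O$ and $o$ terms are uniform over the sample. Symmetric matrices *converge spectrally* if, for each $k$, the $k$th smallest eigenvalue converges to that of the limit, and the $\|\cdot\|_n$-distance from its unit eigenvectors to the limiting eigenspace tends to zero.

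Our method has precedents in other fields. Half-line problems determine boundary conditions in transport theory (Bensoussan et al., 1979). Singer et al. (2006) use a Wiener–Hopf boundary layer to derive Robin and oblique conditions for simulated diffusions. A similar three-way alternative occurs in wetting models (Deuschel et al., 2005), and our correctors follow the perturbed test function idea of Evans (1989).

Section 2 classifies the half-line operators. Section 3 contains the main result, Theorem 2, and shows that it applies to all normalized Gaussian constructions. Section 4 works out the examples, and Section 5 discusses their implications.

## 2 Technical Preliminaries

Let $\rho$ be the distance to $\partial\Omega$ in the first view. In a collar we use coordinates $(x',\rho)$, where $x'$ is the nearest boundary point. We write $\partial_{\mathbf n}=\partial_\rho$ for the inward normal derivative, $\nabla'$ for the gradient along $\partial\Omega$, and $r=\rho/\varepsilon$. The symbol $r$ also denotes the identity function on $[0,\infty)$. For $0<\gamma\le1$ let $e_\gamma=e^{-\gamma r}$, and define the Banach spaces

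$$\mathcal B_\gamma=\{\psi\in C[0,\infty):\sup|\psi|/e_\gamma<\infty\},\qquad \mathcal E_\gamma=\mathbb R\oplus\mathcal B_\gamma .$$

A *profile of rate $\gamma$* is a smooth map $\psi:\partial\Omega\to\mathcal B_\gamma$. It defines the function $[\psi](x)=\chi(\rho)\psi(x',\rho/\varepsilon)$, where $\chi$ is a fixed cutoff supported in the collar and equal to one near $\partial\Omega$. Inside brackets, a function on $\Omega$ stands for its boundary values.

A term is *negligible* if it is $o(t+\varepsilon e_\gamma)$. Considering separately $e_\gamma\ge\sqrt\varepsilon$ and $e_\gamma<\sqrt\varepsilon$ shows that $te_\beta$ is negligible for every $\beta>0$.

A family $T=T_{x'}$ of integral operators on $[0,\infty)$ is *admissible* if its kernel has the form

$$T(r,s)=K(r-s)+E(r,s)>0 .$$

Here $K$ is a positive even probability density. Both $K$ and $E$ are smooth in $x'$. Together with all their $x'$-derivatives, they are continuous and are $O(e^{-cr^2})$ and $O(e^{-c(r^2+s^2)})$ respectively. We also write $K$ for the operator on $[0,\infty)$ with kernel $K(r-s)$.

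**Definition.** A sequence of $n\times n$ matrices $A$ with nonnegative off-diagonal entries is *consistent* if, for every $\gamma$, every $f\in C^\infty(\Omega)$ and every profile $\psi$ of rate $\gamma$,

$$A(f+[\psi])=f+t\mathcal Lf+[Tg-f]+\varepsilon\big[(\partial_{\mathbf n}f)(Tr-r)+Zg\big]+o(t+\varepsilon e_\gamma), \tag{2}$$

where $g=f|_{\partial\Omega}+\psi$ and:

- $\mathcal L$ is a second order operator with smooth coefficients and positive definite principal part;
- $T$ is admissible;
- $Z$ is linear and obeys a product rule $Z(ug)=uZg+Yg\cdot\nabla'u$ for $u\in C^\infty(\partial\Omega)$, where $Zg$ and the tangent vector $Yg$ are profiles of every rate less than $\gamma$.

Formula (2) is a Taylor expansion, which we verify in Proposition 4. We will use three classical results.

* **Wiener–Hopf operators** (Krein, 1958). If $K\in L^1(\mathbb R)$ and $1-\hat K$ has no real zero, then $I-K$ is Fredholm on the bounded continuous functions on $[0,\infty)$. Up to sign, its index is the winding number of $1-\hat K$.
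* **Positive operators** (Krein and Rutman, 1948). Suppose a compact operator maps the nonzero elements of a closed cone into its nonempty interior. Then its spectral radius is a positive simple eigenvalue, with an eigenvector in the interior and a strictly positive eigenfunctional.
* **Elliptic problems** (see Gilbarg and Trudinger, 2001, Chapter 6). Let $Bu=u$, or let $Bu=\partial_{\mathbf n}u+b\cdot\nabla'u+b_0u$ with smooth coefficients. Suppose a smooth $v>0$ satisfies $(\lambda-\mathcal L)v>0$, and also $Bv<0$ in the second case. Then $(\lambda-\mathcal L)u=f$, $Bu=0$ has a unique smooth solution for each smooth $f$, and the usual elliptic regularity holds.

**Lemma 1.** *Let $T$ be admissible. There is $\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and each $x'$, some positive $h\in\mathcal E_\gamma$ with $h(\infty)=1$ satisfies one of the following alternatives. Only one alternative is possible at a given $x'$.*

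1. ***Subcritical:*** *$Th\le h$ and $Th\ne h$. Then $I-T:\mathcal E_\gamma\to\mathcal B_\gamma$ is invertible, and $\inf (I-T)^{-1}e_\gamma>0$.*
2. ***Critical:*** *$Th=h$. Then $h$ is unique, and there is a unique functional $\nu$ on $\mathcal B_\gamma$ with kernel $(I-T)\mathcal B_\gamma$ and $\nu(Tr-r)=1$. It is positive on nonzero nonnegative functions. If every $x'$ is critical, then $h$, $\nu$ and the solutions in $\mathcal B_\gamma$ of solvable equations $(I-T)w=\psi$, with $\psi$ a profile, are smooth in $x'$.*
3. ***Supercritical:*** *$Th\ge h$ and $Th\ne h$. Then some nonzero, continuous, compactly supported $g\ge0$ satisfies $Tg>g$ everywhere.*

**Proof.** We omit the subscript $\gamma$ on the spaces.

Step 1: Write $1-\hat K(\xi)=m(\xi)\,\xi^2/(1+\xi^2)$. The function $m$ is entire, is positive on $\mathbb R$, and tends to one at infinity in $|\operatorname{Im}\xi|\le1$. Hence $\operatorname{Re}m>0$ in a strip $|\operatorname{Im}\xi|\le\gamma_0<1$, uniformly in $x'$. On the lines $\operatorname{Im}\xi=\pm\gamma$, the symbol therefore has the winding number of $\xi^2/(1+\xi^2)$, which is $\pm1$.

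Conjugating by $e_\gamma$ shows that $I-K$ has index $\pm1$ on $\mathcal B$. It is injective, because $K1<1$ and elements of $\mathcal B$ attain their maximum modulus. So the index is $-1$, and $I-K:\mathcal E\to\mathcal B$ has index zero. By the Arzelà–Ascoli theorem, $T-K$ is compact from $\mathcal E$ to $\mathcal B$. So is $\zeta T$ for every continuous compactly supported $\zeta$.

Step 2: Up to errors $O(e^{-cr^2})$ we have $T1=1$, $Tr=r$ and $Te_\gamma=\hat K(i\gamma)e_\gamma$, where $\hat K(i\gamma)>1$. Put $y_+=2+r-e_\gamma$ and $y_-=1+e_\gamma$. Then $Ty_+<y_+$ and $Ty_->y_-$ on some $[R,\infty)$.

This gives a maximum principle. Suppose $z$ is bounded and continuous, $z\le0$ on $[0,R']$ with $R'\ge R$, and $z\le\max(0,Tz)$ beyond $R'$. Then $z\le0$. Otherwise $z/y_+$ attains a positive maximum $c$ beyond $R'$, and at that point $cy_+=z\le Tz\le cTy_+<cy_+$.

Step 3: Take a continuous $0\le\zeta\le1$ that equals one on $[0,R]$ and zero on $[R+1,\infty)$. By Steps 1 and 2, the operator $I-(1-\zeta)T:\mathcal E\to\mathcal B$ has a positive inverse $G$. The operator $\Theta=G\zeta T$ is compact on $\mathcal E$, and $G(I-T)=I-\Theta$.

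If $g\ge0$ is nonzero, then $w=\Theta g$ satisfies $w=(1-\zeta)Tw+\zeta Tg>0$. The maximum principle for $cy_--w$, with $R'=R+1$ and $c$ small, gives $\inf w>0$. Thus the Krein–Rutman theorem applies. Let $\vartheta$, $h$ and $\ell$ be the principal eigenvalue, eigenvector and eigenfunctional of $\Theta$, and put $\nu=\ell\circ G$. Then $\nu$ is strictly positive, and

$$(I-T)h=(\vartheta^{-1}-1)\zeta Th,\qquad \nu((I-T)w)=(1-\vartheta)\ell(w).$$

The first identity shows that alternative 1, 2 or 3 holds when $\vartheta<1$, $\vartheta=1$ or $\vartheta>1$. The second shows that the alternatives exclude each other. Since the spaces are nested, the alternative does not depend on $\gamma$.

Step 4: If $\vartheta<1$, then $(I-T)^{-1}=\sum_{j\ge0}\Theta^jG$, which proves 1.

If $\vartheta=1$, then $I-T$ has kernel $\mathbb Rh$ and range $\ker\nu$, and $\mathcal E=\mathbb Rh\oplus\mathcal B$. Suppose $\nu(Tr-r)\le0$. Then $(I-T)(r+w)=ce_\gamma$ for some $w\in\mathcal B$ and $c\ge0$. Let $m_0$ be the minimum of $(r+w)/h$. The function $y=r+w-m_0h$ is nonnegative and nonzero, and it has a zero. At that point $(I-T)y<0$, a contradiction. So $\nu$ can be normalized as stated. The map

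$$(w,c)\mapsto(I-T)w+c\,(Tr-r) \tag{3}$$

is an isomorphism from $\mathcal B\times\mathbb R$ to $\mathcal B$, and it is smooth in $x'$. Its inverse gives $\nu$, the solutions $w$, and $h-1$ (from the right side $T1-1$). This proves 2.

If $\vartheta>1$, then for small $c>0$ the function $h_1=h-cGe_\gamma$ is positive, and

$$(T-I)h_1=(1-\vartheta^{-1})\zeta Th-c\,\zeta TGe_\gamma+ce_\gamma\ge ce_\gamma .$$

For small $c'>0$ the function $y=h_1-c'r$ still satisfies $Ty>y$. Take $g=\max(y,0)$. ∎

## 3 Analysis of Graph Laplacians in the Boundary Layer

We now show that the type of $T$ decides the limit on the whole manifold.

**Theorem 2.** *Let $A$ be consistent, and let $H=(I-A)/t$.*

1. ***Absorption.*** *If $T$ is subcritical at every boundary point, put $Bu=u$.*
2. ***Reflection.*** *If $T$ is critical at every boundary point, put*
$$Bu=\partial_{\mathbf n}u+\nu(Yh)\cdot\nabla'u+\nu(Zh)\,u .$$

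*In these two cases there is $\lambda_0$ such that, for $\lambda\ge\lambda_0$ and smooth $f$,*

$$(\lambda+H)^{-1}f=u+[u(h-1)]+o(1), \tag{4}$$

*where $(\lambda-\mathcal L)u=f$ in $\Omega$ and $Bu=0$ on $\partial\Omega$. The bracket vanishes in case 1.*

3. ***Collapse.*** *If $T$ is supercritical at every boundary point, there is $\delta>0$ such that $A$ has a real eigenvalue at least $1+\delta$ for large $n$. Moreover, for each $\delta>0$ there are $C,\gamma>0$ such that every eigenvector $v$ whose eigenvalue has real part at least $1+\delta$ satisfies*
$$|v|\le C\,(e^{-\gamma\rho/\varepsilon}+\varepsilon)\,\|v\|_\infty .$$

**Proof.** In the first two cases we construct an approximate solution $U$ and a bounded barrier $V$, and then compare. In Steps 1 to 3, let $\gamma=\gamma_0/2$.

Step 1: Suppose $T$ is critical. For smooth $u$ put

$$J(u)=(\partial_{\mathbf n}u)(Tr-r)+Z(uh). \tag{5}$$

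This is a profile of rate $\gamma$, and $\nu(J(u))=Bu$. By Lemma 1 there is a profile $w$ with

$$(I-T)w=J(u)-(Bu)\,e_\gamma/\nu(e_\gamma).$$

Set $U=u+[u(h-1)]+\varepsilon[w]$. Apply (2) to the pairs $(u,u(h-1))$ and $(0,w)$. The terms of order one cancel because $Th=h$, and $t[Zw]$ is negligible. We obtain

$$HU=-\mathcal Lu-\varepsilon^{-1}\big[(Bu)\,e_\gamma/\nu(e_\gamma)\big]+o(\omega),\qquad \omega=1+e_\gamma/\varepsilon. \tag{6}$$

Choose a smooth $v>0$ that equals one on $\partial\Omega$, with $\partial_{\mathbf n}v$ so negative that $Bv<0$. Choose $\lambda_0$ with $(\lambda_0-\mathcal L)v\ge1$. Let $V$ be built from $v$ as $U$ was built from $u$. For bounded $r$ we have $V=h+o(1)$, and for large $r$ the vector $V$ is close to $v$. Together with (6), this gives

$$c\le V\le C,\qquad(\lambda+H)V\ge c\,\omega. \tag{7}$$

If $u$ solves the limit problem, then (6) and $e_\gamma=o(\omega)$ give

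$$(\lambda+H)U=f+o(\omega). \tag{8}$$

Step 2: Suppose $T$ is subcritical, and now put $\omega=1+e_\gamma/t$. Let $w=(I-T)^{-1}e_\gamma$. Extend $w(x',\infty)$ to a smooth positive function $v$ on $\Omega$, and set $V=v+[w-v]$.

The first order term in (2) is $O(\varepsilon e_{3\gamma/4})$, and $\varepsilon e_{3\gamma/4}\le t^{1/4}(t+e_\gamma)$. Therefore

$$HV=-\mathcal Lv+[e_\gamma]/t+o(\omega),$$

and (7) follows as before. If $u$ solves the Dirichlet problem, then (2) with $g=0$ gives (8) for $U=u$.

Step 3: The matrix $\lambda+H$ has nonpositive off-diagonal entries and maps the positive vector $V$ to a positive vector. It therefore has a nonnegative inverse. By (7), $(\lambda+H)^{-1}\omega\le C$. Applying the inverse to (8) proves (4).

Step 4: Suppose $T$ is supercritical. The function given by Lemma 1 at one boundary point satisfies $Tg>g$ at nearby points as well. This follows from continuity on its support and from positivity elsewhere. A partition of unity gives a profile $g\ge0$, supported in $r\le L$, with $Tg>g$ everywhere.

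By compactness, $Tg\ge(1+2\delta)g+c$ on $r\le L$ for some $\delta,c>0$. So (2) gives $A[g]\ge(1+\delta)[g]$ there. For $r>L$ the same inequality holds because off-diagonal entries are nonnegative. The Perron–Frobenius theorem gives the eigenvalue.

Finally, let $v$ be an eigenvector as in the statement. The triangle inequality gives $A|v|\ge(1+\delta)|v|$. Choose $\gamma$ with $\hat K(i\gamma)\le1+\delta/4$, and put $F=[e_\gamma]+\varepsilon$. By (2),

$$AF=[Te_\gamma]+\varepsilon\big(1+O(e_{\gamma/2})+o(1)\big)\le(1+\delta/2)F\qquad\text{for } r\ge L',$$

where $L'$ is a large constant. Hence $|v|/F$ attains its maximum in $r<L'$, where $F$ is bounded below. ∎

Steps 1 to 3 are unchanged if $f$ is perturbed by $o(1)+O(e_1)$, or if $\lambda$ is replaced by $\lambda(m+o(1)+O(e_1))$ with $m$ smooth and positive. Both perturbations are $o(\omega)$. In the second case the limit equation is $(\lambda m-\mathcal L)u=f$.

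For symmetric matrices we can also identify the low spectrum.

**Theorem 3.** *Let $A$ be consistent and symmetric, with $A_{ij}\ge c/(n\varepsilon^d)$ whenever $i\neq j$ and $\operatorname{dist}(X_i,X_j)\le\varepsilon$. In cases 1 and 2 of Theorem 2, $H$ converges spectrally to $-\mathcal L$ with boundary condition $Bu=0$. In case 3 with $d\ge2$, there is $\delta>0$ such that, for every fixed $k$, the $k$ smallest eigenvalues of $H$ are eventually below $-\delta/t$.*

**Proof.** Step 1: In cases 1 and 2, symmetry and (7) give, for every vector $z$,

$$\begin{aligned}\langle Vz,(\lambda_0+H)Vz\rangle_n&=\langle z^2V,(\lambda_0+H)V\rangle_n+\frac1{2nt}\sum_{i,j}A_{ij}V_iV_j(z_i-z_j)^2\\&\ge c\big(\|z\|_n^2+\mathcal D(z)\big),\end{aligned}\tag{9}$$

where $\mathcal D(z)=n^{-2}\varepsilon^{-d-2}\sum_{\operatorname{dist}(X_i,X_j)\le\varepsilon}(z_i-z_j)^2$.

A triangulation divides $\Omega$ into finitely many bi-Lipschitz images of a cube. Divide each cube into cells of side $1/m$. Divide these into subcells of side comparable to $\varepsilon$, so small that points in equal or adjacent subcells are within distance $\varepsilon$. By Chernoff's inequality, each subcell contains between $cn\varepsilon^d$ and $Cn\varepsilon^d$ samples.

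Replacing $z$ by its subcell means $z_Q$ changes it by at most $C\varepsilon\,\mathcal D(z)^{1/2}$ in norm. By Jensen's inequality, $\sum_{Q\sim Q'}\varepsilon^{d-2}(z_Q-z_{Q'})^2\le C\mathcal D(z)$. The Poincaré inequality for a grid now shows that $z$ is within $Cm^{-1}\mathcal D(z)^{1/2}$ of a function that is constant on cells.

Step 2: Let $R_n=(\lambda_0+H)^{-1}$. These matrices are symmetric and positive definite. By (4) and elliptic regularity, the limit problem is therefore self-adjoint in $L^2(\mu)$. It has an orthonormal basis of smooth eigenfunctions $\phi_j$, with eigenvalues $\Lambda_j\to\infty$.

We have $\|V-v\|_n\to0$. By Step 1, the image of the unit ball under $R_n$ thus lies within $C/m+o(1)$ of the span of the functions $v1_{\rm cell}$. Approximate these finitely many functions in $L^2(\mu)$ by combinations of the $\phi_j$, and use the law of large numbers. For each $\eta>0$ and all large $k$, we obtain

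$$\limsup_n\|R_n(I-\Pi_n)\|=\limsup_n\|(I-\Pi_n)R_n\|\le\eta,$$

where $\Pi_n$ projects onto the span of $\phi_1,\dots,\phi_k$.

By (4), $\|R_n\phi_j-(\lambda_0+\Lambda_j)^{-1}\phi_j\|_n\to0$. Hence $R_n$ is eventually within $2\eta$ in norm of $\sum_{j\le k}(\lambda_0+\Lambda_j)^{-1}\phi_j\otimes\phi_j$, and the $\phi_j$ are asymptotically orthonormal. The Weyl and Davis–Kahan inequalities give spectral convergence.

Step 3: In case 3, take $g$ from Step 4 of Theorem 2. Let $F=[\zeta g]$, where $\zeta$ ranges over the unit sphere of a $k$-dimensional subspace of $C^\infty(\partial\Omega)$. Then $\|F\|_n^2\ge c\varepsilon$, and $F$ is supported on a fraction $O(\varepsilon)$ of the sample. By (2), $\langle F,AF\rangle_n\ge(1+2\delta)\|F\|_n^2-C\varepsilon^2$. The min–max principle finishes the proof. ∎

It remains to verify consistency. A *Gaussian construction* is a matrix obtained from the $W_a$ by finitely many of the following operations:

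- positive linear combinations and products;
- left or right multiplication by a real power of $\operatorname{diag}(A'1)$, where $A'$ is an earlier construction.

It is *normalized* if its row sums tend to one in the interior. The class of constructions is closed under transposition. It contains the $\alpha$-normalized matrices of diffusion maps, the alternating diffusion $P_1P_2$, any fixed number of Sinkhorn steps, and all mixtures of these.

Let $\bar W_a$ be the integral operator obtained from $W_a$ by replacing the empirical measure with $\mu$, and let $\bar D_a=\bar W_a1$.

**Proposition 4.** *If $nt^{d/2+2}/\log n\to\infty$, every normalized Gaussian construction is consistent. Under (1) alone, the following are consistent:*

- *$D^{-1}W$, where $W$ is a positive combination of the $W_a$ and $D=\operatorname{diag}(W1)$;*
- *$S_a=I-\bar D_a^{-1/2}L_a^u\bar D_a^{-1/2}$.*

**Proof.** Fix $\gamma$. Call $F$ *regular* if

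$$F=f+tf_2+[\psi]+\varepsilon[\psi_1]+\text{negligible},$$

where $f$ and $f_2$ are smooth, $\psi$ has rate $\gamma$, and $\psi_1$ has every rate less than $\gamma$. Its *outer part* is $f+tf_2$. Its *inner part* is $g+\varepsilon g_1$, where $g=f|_{\partial\Omega}+\psi$ and $g_1=r\partial_{\mathbf n}f+\psi_1$. We show that every construction preserves regularity and acts on the two parts by

$$f+tf_2\mapsto mf+t(mf_2+\mathcal Lf),\qquad g+\varepsilon g_1\mapsto Tg+\varepsilon(Tg_1+Zg), \tag{10}$$

where $m>0$ is smooth, $T/m$ is admissible and $Z$ obeys the product rule. A normalized construction has $m=1$, and then (10) gives (2).

Step 1: Consider $\bar W_a$. In a chart put $y=x+\varepsilon z$. Since $\iota_a$ is an embedding, points outside $|z|\le\varepsilon^{-1/4}$ contribute less than any power of $\varepsilon$. On the remaining set, the kernel times $d\mu(y)$ equals

$$\big(k_0+\varepsilon k_1+tk_2+O(\varepsilon^3e^{-c|z|^2})\big)\,dz .$$

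Here $k_0$ is $p_a(x)$ times the centered Gaussian density whose covariance is the inverse metric of view $a$. Each $k_j/k_0$ is a polynomial in $z$ of parity $(-1)^j$, smooth in $x$. In the collar, the integral is over $z_d>-r$.

For the smooth part of $F$, take its Taylor polynomial, integrate over all $z$, and subtract the integral over $z_d<-r$. In the first integral the term of order $\varepsilon$ vanishes by parity. This gives the outer formula, with $m=p_a$ and principal part $\frac12p_a\Delta_a$. The second integral has Gaussian decay in $r$.

In that second integral, and in the integrals of the profiles, expand to first order in $\varepsilon z'$ and in $\rho=\varepsilon r$. No derivative of a profile in $r$ is needed. The errors are $O(te_{\gamma/2}+\varepsilon^3)$, hence negligible. We obtain the inner formula with

$$Tg=\int_{z_d>-r}k_0\,g\,dz,\qquad Zg=\int_{z_d>-r}\big\{k_0\,z'\cdot\nabla'g+(k_1+r\partial_\rho k_0)g\big\}\,dz. \tag{11}$$

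Here $g$ is evaluated at $(x',r+z_d)$ and the $k_j$ at $\rho=0$. The factor $r$ causes only an arbitrarily small loss of rate. Negligible terms stay negligible, because $\bar W_a1\le C$ and $\bar W_ae_\gamma\le Ce_\gamma$.

Step 2: By Taylor's formula, products of regular functions are regular, and their outer and inner parts multiply as truncated power series. The same holds for real powers when $f$ and $g$ are positive. Multiplication by a power of a row sum therefore acts as in (10). Its leading inner part is multiplication by a positive function that reaches its limit at a Gaussian rate.

The form (10) is preserved by sums and compositions. A composition has $T=T_1T_2$ and $Z=T_1Z_2+Z_1T_2$, which obeys the product rule. Admissibility is preserved because

$$\int_0^\infty K_1(r-y)K_2(y-s)\,dy=(K_1*K_2)(r-s)+O(e^{-c(r^2+s^2)}),$$

and $e^{-cr^2}K(r-s)$ satisfies a bound of the same form as this error. The principal part of $\mathcal L$ remains that of a positive combination of the $\Delta_a$.

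Step 3: Put $\eta_n=(\log n/n\varepsilon^d)^{1/2}$. Condition on each $X_i$, apply Bernstein's inequality, and take a union bound. For bounded deterministic $F$ this gives $(W_a-\bar W_a)F=O(\eta_n)$. It also gives $W_ae_\gamma\le Ce_\gamma$. Under the stronger sampling condition, $\eta_n=o(t)$. So $W_a$ acts on regular vectors as $\bar W_a$ does, which proves the first claim.

Under (1) we have $\eta_n=o(\varepsilon)$. A deterministic regular $F$ satisfies

$$|F(x)-F(y)|\le C(\varepsilon+e_\gamma(x))\,e^{C\operatorname{dist}(x,y)/\varepsilon}.$$

Bernstein's inequality for these differences gives

$$L_a^uF=(\bar D_a-\bar W_a)F+O\big(\eta_n(\varepsilon+e_\gamma)\big),$$

and this error is negligible. Applying it to $\bar D_a^{-1/2}(f+[\psi])$ treats $S_a$. For $D^{-1}W=I-D^{-1}(D-W)$, we use in addition that $D_a=\bar D_a+O(\eta_n)$ and $L_a^uF=O(\varepsilon+e_\gamma)$. ∎

## 4 Examples

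On $\partial\Omega$ put $\sigma_a=|\nabla_a\rho|_a$ and $\partial_au=\langle\nabla_a\rho,\nabla_au\rangle_a$. Thus $\sigma_1=1$, $\partial_1=\partial_{\mathbf n}$, and $\partial_au=0$ is the Neumann condition of view $a$. Let $K_a$ be the centered Gaussian density with variance $\sigma_a^2$, and let $\Phi_a$ be its distribution function.

By (11), the half-line operators of $P_a$ and $S_a$ are

$$T_a^r=\Phi_a^{-1}K_a,\qquad T_a^s=\Phi_a^{-1/2}K_a\Phi_a^{-1/2}.$$

Both are critical, with $h=1$ and $h=\sqrt{\Phi_a}$ respectively. Under the Gaussian in (11), the conditional mean of $z$ given $z_d$ is $z_d\nabla_a\rho/\sigma_a^2$. Since $P_a1=1$, the profile (5) of $P_a$ is

$$J_a(u)=(\Phi_a'/\Phi_a)\,\partial_au. \tag{12}$$

### 4.1 Sums of Two Graph Laplacians

Put $\theta_1=1-\theta$ and $\theta_2=\theta$. Let $L^u=\sum_a\theta_aL_a^u$, and define $L^r$ and $L^s$ in the same way. On $\partial\Omega$ set

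$$q=\int_0^\infty\!\!\int_0^\infty K_2(r-s)\left(\sqrt{\frac{\Phi_1(r)}{\Phi_2(r)}}-\sqrt{\frac{\Phi_1(s)}{\Phi_2(s)}}\right)^2dr\,ds .$$

This is positive exactly where $\sigma_1\ne\sigma_2$.

**Theorem 5.** *Assume (1). In (a) and (b), fix $\theta\in(0,1)$, a sufficiently large $\lambda$ and a smooth $f$.*

*(a) The vector $(\lambda+L^u/t)^{-1}f$ converges uniformly to the solution of $(\lambda-\sum\theta_ap_a\mathcal L_a)u=f$ with the Neumann condition $\sum\theta_ap_a\partial_au=0$.*

*(b) The vector $(\lambda+L^r/t)^{-1}f$ converges uniformly to the solution of $(\lambda-\sum\theta_a\mathcal L_a)u=f$ with*

$$\sum_a\theta_a\beta_a\partial_au=0,\qquad\beta_a=\nu(\Phi_a'/\Phi_a)>0,$$

*where $\nu$ belongs to $\sum\theta_aT_a^r$. Fix a boundary point at which $\sigma_1\ne\sigma_2$ and the two normals are not parallel. For all but finitely many $\theta$, the condition at that point differs from the Neumann condition $\sum\theta_a\partial_au=0$.*

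*(c) Let $\theta$ depend on $n$, with $\theta\to\theta_*<1$ and $\theta/\sqrt t\to\kappa\in[0,\infty]$. If $\kappa<\infty$, then $L^s/t$ converges spectrally to $-\mathcal L_1^s$ with the Robin condition*

$$\sqrt{p_1}\,\partial_{\mathbf n}(u/\sqrt{p_1})=\kappa qu .$$

*If $\kappa=\infty$ and $\sigma_1\ne\sigma_2$ almost everywhere on $\partial\Omega$, then $L^s/t$ converges spectrally to $-(1-\theta_*)\mathcal L_1^s-\theta_*\mathcal L_2^s$ with the Dirichlet condition.*

**Proof.** Step 1: For (a), let $W=\sum\theta_aW_a$, $A=D^{-1}W$ and $\Phi=\sum\theta_ap_a\Phi_a$. Then $T=\Phi^{-1}\sum\theta_ap_aK_a$ and $h=1$. By (12),

$$J(u)=\Phi^{-1}\sum_a\theta_ap_a\Phi_a'\,\partial_au .$$

Since the $K_a$ are symmetric, $\nu$ is a multiple of integration against $\Phi$. The identity $\int_0^\infty\Phi_a'=\frac12$ gives the boundary condition. Now apply the remark after Theorem 2 to the equation $(\lambda D^{-1}+H)u_n=D^{-1}f$.

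Step 2: For (b), the limit follows from Theorem 2 and (12). The isomorphism (3) is affine in $\theta$ and invertible for all $\theta\in[0,1]$, with a common $\gamma$. So $\beta_1-\beta_2$ is analytic in a neighborhood of $[0,1]$. At $\theta=0$ we have $\nu(\psi)=2\int_0^\infty\Phi_1\psi$, and hence

$$\beta_1=1,\qquad\beta_2=2\int_0^\infty(\Phi_1/\Phi_2)\,\Phi_2'\,dr .$$

These differ, because $\Phi_1-\Phi_2$ has a strict sign on $r>0$. Thus $\beta_1=\beta_2$ for only finitely many $\theta$.

Step 3: For (c), we may replace $L_a^s$ by $I-S_a$. Indeed, let $Q_n$ and $\bar Q_n$ be the quadratic forms of $L^s/t$ before and after this replacement. The seminorm $(\langle z,L_a^uz\rangle_n/t)^{1/2}$ is at most $C\|z\|_n/\varepsilon$, and $D_a^{-1/2}-\bar D_a^{-1/2}=O(\eta_n)$. Therefore

$$|Q_n(u)^{1/2}-\bar Q_n(u)^{1/2}|\le C(\eta_n/\varepsilon)\|u\|_n=o(1)\|u\|_n .$$

The forms $\|\cdot\|_n^2+Q_n$ and $\|\cdot\|_n^2+\bar Q_n$ have ratio tending uniformly to one, so the resolvents differ by $o(1)$ in norm.

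Step 4: Let $\kappa<\infty$. The matrix $S_1+\theta(S_2-S_1)$ is consistent. It has the same $\mathcal L$ and $T$ as $S_1$, and its $Z$ has the additional term $\kappa(T_2^s-T_1^s)$. Here $h=\sqrt{\Phi_1}$. Symmetry and $Th=h$ give

$$\int_0^\infty h\,(Tr-r)\,dr=\lim_{R\to\infty}\iint_{r<R<s}T(r,s)\big(sh(r)-rh(s)\big)\,dr\,ds=\tfrac12 ,$$

so $\nu(\psi)=2\int_0^\infty h\psi$.

At the population level, $S_1$ is conjugate to $P_1$ by $\bar D_1^{1/2}$, whose leading inner part is $\sqrt{p_1}\,h$. Apply (10) to $\bar D_1^{1/2}u/\sqrt{p_1}$. It shows that the profile (5) of $S_1$ equals $\sqrt{p_1}\,h\,J_1(u/\sqrt{p_1})$ modulo the range of $I-T$. By (12), its $\nu$-value is $\sqrt{p_1}\,\partial_{\mathbf n}(u/\sqrt{p_1})$.

For $g\in\mathcal E_\gamma$, symmetrizing an absolutely convergent integral gives

$$\int_0^\infty g\,(I-T_a^s)g\,dr=\frac12\iint K_a(r-s)\left(\frac{g(r)}{\sqrt{\Phi_a(r)}}-\frac{g(s)}{\sqrt{\Phi_a(s)}}\right)^2dr\,ds. \tag{13}$$

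Hence the additional term contributes $-\kappa qu$ to $Bu$, and Theorem 3 gives the Robin limit. Its quadratic form on $H^1(\Omega)$ is

$$Q^{(1)}(u)+\frac\kappa2\int_{\partial\Omega}qp_1u^2,\qquad\text{where}\quad Q^{(a)}(u)=\frac12\int_\Omega|\nabla_a(u/\sqrt{p_a})|_a^2\,p_a\,d\mu. \tag{14}$$

Step 5: Let $\kappa=\infty$, and let $u_n$ be unit vectors with $Q_n(u_n)$ bounded. By Step 4, each $L_a^s/t$ converges spectrally. Expanding $u_n$ in the eigenvectors of $L_1^s$ shows that a subsequence converges to a unit vector $u\in L^2(\mu)$. Here convergence means that $\|u_n-f\|_n\to\|u-f\|_{L^2(\mu)}$ for all continuous $f$.

For any spectrally convergent sequence of nonnegative forms, truncating the eigenvector expansion shows that the lower limit along $u_n$ is at least the limiting form at $u$. For each finite $\kappa'$, the form $Q_n$ eventually dominates $(1-\theta_*)/2$ times the form with weight $\theta=\kappa'\varepsilon$. So (14) at $u$ stays bounded as its parameter tends to infinity. This forces $u\in H_0^1(\Omega)$. Applying the lower bound to the two views separately gives

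$$\liminf Q_n(u_n)\ge Q(u):=(1-\theta_*)Q^{(1)}(u)+\theta_*Q^{(2)}(u).$$

On smooth functions with compact support in the interior, $Q_n\to Q$ by (2) and Step 3. By min–max, the upper limit of the $k$th eigenvalue is at most the $k$th Dirichlet eigenvalue $\Lambda_k$. Subsequential limits of the eigenvectors are therefore orthonormal functions $u^k\in H_0^1(\Omega)$ with $Q(u^k)\le\Lambda_k$. By induction on $k$, they are Dirichlet eigenfunctions and equality holds. This proves spectral convergence. ∎

Identity (13) explains the absorption. Fix $\theta\in(0,1)$ and let $T=\sum\theta_aT_a^s$. If $Th\ge h$ for a positive $h\in\mathcal E_\gamma$, then (13) makes $h$ proportional to both $\sqrt{\Phi_1}$ and $\sqrt{\Phi_2}$. So $T$ is subcritical wherever the two Laplacians bend their eigenvectors differently. If this happens on all of $\partial\Omega$ and $nt^{d/2+2}/\log n\to\infty$, Theorem 2 also gives uniform convergence to the Dirichlet problem.

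### 4.2 Symmetrized Graphs

**Corollary 6.** *Let $A=(P_1+P_1^{\mathsf T})/2$ and $nt^{d/2+2}/\log n\to\infty$. Then $A$ is in the collapse case. The smallest eigenvalue of $(I-A)/t$ tends to $-\infty$. If $d\ge2$, so does the $k$th smallest for every $k$.*

**Proof.** By the inequality of arithmetic and geometric means,

$$T\sqrt{\Phi_1}(r)=\int_0^\infty\frac{K_1(r-s)}2\left(\frac1{\Phi_1(r)}+\frac1{\Phi_1(s)}\right)\sqrt{\Phi_1(s)}\,ds>\sqrt{\Phi_1(r)} .$$

Apply Proposition 4 and Theorems 2 and 3. ∎

This is the matrix studied by Peoples and Harlim (2023). The Neumann spectral convergence stated in the March 2023 version of that paper therefore cannot hold when the boundary is nonempty. The argument there takes the Laplacian to be positive semidefinite, which it is not.

The $k$NN graph is not a Gaussian construction, but its collapse can be proved directly. Take one view, with density $p$. Join two samples if either is among the $k$ nearest neighbors of the other. Let $W$ be the adjacency matrix and $D$ the degree matrix. For fixed $s\in(0,1]$ put

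$$M=(1-s)D+skI,\qquad A=M^{-1/2}WM^{-1/2}.$$

For $s=1$ this is $W/k$. For $s<1$ it is a multiple of the regularized matrix $(D+\tau I)^{-1/2}W(D+\tau I)^{-1/2}$ with $\tau=sk/(1-s)$.

**Theorem 7.** *Let $d\ge2$, $k/\log n\to\infty$ and $\varepsilon=(k/n)^{1/d}\to0$. There are $\delta,c,C>0$ such that, for each fixed $j$ and large $n$, the $j$ largest eigenvalues of $A$ exceed $1+\delta$. Their eigenvectors satisfy*

$$\sum_{\rho(X_i)>m\varepsilon}v_i^2\le Ce^{-cm}\sum_iv_i^2\qquad\text{for all }m\ge0 .$$

**Proof.** Step 1: Let $\omega_d$ be the volume of the unit ball, and put $\ell(x)=(k/(n\omega_dp(x)))^{1/d}$. Let $R(y)$ be the radius of the ball centered at height $y$ that meets the half-space in volume $\omega_d$. The function $R$ is continuous and nonincreasing, with $R(0)=2^{1/d}$ and $R=1$ on $[1,\infty)$.

By Chernoff's inequality, the ball that reaches the $k$th neighbor of a sample $x$ has measure $(1+o(1))k/n$, uniformly in $x$. Its radius is therefore $(1+o(1))\,\ell(x)R(\rho(x)/\ell(x))$. Counting points in balls again, we find that edges have length at most $C\varepsilon$, that $k\le D_{ii}\le Ck$, and that $D_{ii}=(1+o(1))k$ when $\rho(X_i)\ge C\varepsilon$.

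Choose $a>0$ with $R(a)>1+4a$. Consider a sample $x$ with $\rho(x)/\ell(x)\in[1,1+a]$, and measure lengths in units of $\ell(x)$. The samples at height at most $a$ whose distance from $x$ lies between $1+2a$ and $1+3a$ select $x$, but are not selected by it. This region contains at least $ck$ samples. So the degree of $x$ is at least $(1+c)k$.

Step 2: Let $u=\zeta(x')\max(1-\rho/(L\varepsilon),0)$. Here $\zeta$ ranges over the $L^2$ unit sphere of a $j$-dimensional subspace of $C^\infty(\partial\Omega)$. We have

$$u^{\mathsf T}(W-M)u=s\,u^{\mathsf T}(D-kI)u-u^{\mathsf T}(D-W)u .$$

For large $L$, Step 1 bounds the first term below by $cskn\varepsilon$. Along an edge, $u$ changes by at most $C|\zeta|/L+O(\varepsilon)$, and it changes only where $\rho\le(L+C)\varepsilon$. So $u^{\mathsf T}(D-W)u\le kn\varepsilon(C/L+o(1))$. Also $0<u^{\mathsf T}Mu\le CLkn\varepsilon$.

For large $n$, the constants $c$ and $C$ do not depend on the subspace. Fixing $L$ large gives $u^{\mathsf T}Wu>(1+\delta)\,u^{\mathsf T}Mu$, and the min–max principle applies.

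Step 3: Let $I_m=\{i:\rho(X_i)>mC_1\varepsilon\}$, with $C_1$ large. Since $M\ge kI$, the submatrix of $A$ on $I_1$ has norm at most $1+o(1)$. All neighbors of $I_{m+1}$ lie in $I_m$. Hence, for $m\ge1$,

$$(1+\delta)\|v\|_{\ell^2(I_{m+1})}\le(1+o(1))\|v\|_{\ell^2(I_m)} .$$

Iterating this inequality proves the decay. ∎

## 5 Discussions and Implications

### 5.1 Pointwise Limits and Boundary Conditions

For a Markov matrix, the pointwise limit at the boundary is the value of the profile $J(u)$ at $r=0$. The boundary condition is determined by its average $\nu(J(u))$ across the layer. For one view the two are proportional, which is why the argument of Zhou and Belkin gives the right answer. In general they differ. In Theorem 5(a), the pointwise limit is proportional to $\sum\theta_ap_a\sigma_a^{-1}\partial_au$, whereas the boundary condition is $\sum\theta_ap_a\partial_au=0$.

For a single symmetric normalized Laplacian, assume the stronger sampling condition. Then (4) shows that regularized solutions equal $\sqrt{\Phi_1(r)}\,u+o(1)$. The bend is thus a drop by the factor $1/\sqrt2$ across the layer. Since $T_1^s1(0)=2\sqrt2-2$, the expansion also gives $L_1^sf\to(3-2\sqrt2)f$ at the boundary. This term of order one is missing from the pointwise formula for $L^s$ in Zhou and Belkin (2011). Their expression $\sqrt p\,\partial_{\mathbf n}(u/\sqrt p)$ is nevertheless the correct boundary operator for $u$, in agreement with García Trillos and Slepčev (2018).

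### 5.2 Global Effects

**Averaging can destroy clusters.** Let $\mu$ be uniform on two separated intervals of lengths 1 and 3. For either of two proportional bandwidths, the first two eigenvectors of $L_a^s$ asymptotically span the indicators of the intervals. By Theorem 5(c), the limiting eigenvalues of the average are proportional to $(\pi/3)^2,(2\pi/3)^2,\pi^2,\dots$. Its first two eigenvectors both vanish in the limit on the short interval, and the second cuts the long interval in half.

**Averaging can move the stationary distribution.** Let $\mu$ be uniform on the unit disk, with views $(x_1,x_2)$ and $(x_1,x_2/2)$. The stationary distribution of each $P_a$ is proportional to its degrees and converges to $\mu$. Write the boundary condition of the averaged walk as $\sum\theta_a\partial_au+b\,u'=0$, where the prime denotes differentiation along the circle. Then $b=0$ on the axes. By Theorem 5(b), $b\ne0$ on the diagonals for all but finitely many $\theta$.

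For such $\theta$, the function $b$ is not constant. So some smooth $u$ with $Bu=0$ has $\int_\Omega\mathcal Lu\,dx=\frac12\oint b\,u'\ne0$. On the other hand, (4) shows that every weak limit of the stationary distributions integrates $\mathcal Lu$ to zero. No such limit is uniform.

**Central vertices lie at the edge.** By Theorem 7 with $s=1$, the eigenvector centrality of a symmetric $k$NN graph concentrates at the boundary, for every smooth positive density.

### 5.3 Scope

The results are asymptotic, and we have not derived rates. The constants $q$ and $\delta$ can be small, so a small bandwidth may be needed before the effects become visible. Apart from Theorem 5(c), we assumed that $T$ has the same type along the whole boundary. Signed weights, as in locally linear embedding (Wu and Wu, 2023), fall outside the comparison argument.

## References

Argyriou, A., Herbster, M., and Pontil, M. (2005). Combining graph Laplacians for semi-supervised learning. *NIPS*.

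Belkin, M., Que, Q., Wang, Y., and Zhou, X. (2012). Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries. *COLT*.

Bensoussan, A., Lions, J.-L., and Papanicolaou, G. (1979). Boundary layers and homogenization of transport processes. *Publ. RIMS*, 15.

Bungert, L., and Slepčev, D. (2025). Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458.

Calder, J., Park, S., and Slepčev, D. (2022). Boundary estimation from point clouds: algorithms, guarantees and applications. *J. Sci. Comput.*, 92.

Coifman, R., and Lafon, S. (2006). Diffusion maps. *Appl. Comput. Harmon. Anal.*, 21.

Deuschel, J.-D., Giacomin, G., and Zambotti, L. (2005). Scaling limits of equilibrium wetting models in (1+1)-dimension. *Probab. Theory Related Fields*, 132.

Evans, L. C. (1989). The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh A*, 111.

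García Trillos, N., and Slepčev, D. (2018). A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.*, 45.

Gilbarg, D., and Trudinger, N. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

Hein, M., Audibert, J.-Y., and von Luxburg, U. (2007). Graph Laplacians and their convergence on random neighborhood graphs. *JMLR*, 8.

Krein, M. G. (1958). Integral equations on a half-line with kernel depending upon the difference of the arguments. *Uspekhi Mat. Nauk*, 13.

Krein, M. G., and Rutman, M. A. (1948). Linear operators leaving invariant a cone in a Banach space. *Uspekhi Mat. Nauk*, 3.

Lederman, R., and Talmon, R. (2018). Learning the geometry of common latent variables using alternating-diffusion. *Appl. Comput. Harmon. Anal.*, 44.

Peoples, J. W., and Harlim, J. (2023). Spectral convergence of symmetrized graph Laplacian on manifolds with boundary. arXiv:2110.06988, version dated March 2, 2023.

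Qin, T., and Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. *NIPS*.

Sindhwani, V., Niyogi, P., and Belkin, M. (2005). A co-regularization approach to semi-supervised learning with multiple views. *ICML Workshop on Learning with Multiple Views*.

Singer, A., Schuss, Z., and Holcman, D. (2006). Partially reflected diffusion. arXiv:math-ph/0606043.

Singer, A., and Wu, H.-T. (2017). Spectral convergence of the connection Laplacian from random samples. *Information and Inference*, 6.

Ting, D., Huang, L., and Jordan, M. (2010). An analysis of the convergence of graph Laplacians. *ICML*.

Vaughn, R., Berry, T., and Antil, H. (2024). Diffusion maps for embedded manifolds with boundary with applications to PDEs. *Appl. Comput. Harmon. Anal.*, 68.

Wu, H.-T., and Wu, N. (2023). When locally linear embedding hits boundary. *JMLR*, 24.

Zhou, X., and Belkin, M. (2011). Behavior of graph Laplacians on manifolds with boundary. arXiv:1105.3931.
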